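\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\renewcommand\thetheorem{\arabic{section}.\arabic{theorem}}
\newcommand{\Xs}{X^\star}
\newcommand{\xs}{x^\star}
\newcommand{\Us}{U^\star}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Efficient Low Rank Matrix Recovery from Short Column-wise Sketches: The Identifiability Threshold up to a Factor $1+\delta$ and an Additive Polylogarithmic Term}
\author{Claude}
\date{Autonomous unpublished manuscript}
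\maketitle

\begin{abstract}
We study the recovery of an $n\times q$ matrix of rank $r$ from $m$ noiseless Gaussian measurements of each column. Every such matrix has an explicit threshold $m_0$, determined by the linear dependencies among its columns, below which it is almost surely not identifiable. We give a polynomial-time algorithm that, with high probability, converges to the matrix when $m\ge(1+\delta)m_\gamma+O(\delta^{-8}\log^3(nq)\log(nq/\gamma))$, provided that $m_\gamma\le c_\delta n$. Here $m_\gamma$ is the threshold computed with numerical tolerance $\gamma$; it equals $m_0$ for small $\gamma$. Incoherence is not assumed. Thus, when $m_0=o(n)$ and the additive term is negligible, efficient recovery and identifiability need the same number of samples to leading order.
\end{abstract}

\section{Introduction}
In low rank column-wise sensing (LRCS), each column of an unknown $n\times q$ matrix of rank $r$ is observed through its own $m\times n$ random matrix. The model is used in dynamic MRI and in multi-task representation learning. Vaswani \cite{vaswani}, improving on \cite{nayer}, showed that the AltGDmin algorithm reaches accuracy $\eps$ from
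\begin{equation}\label{old}
mq\ge C\kappa^4\mu^2(n+q)r\,(\kappa^4r+\log(1/\eps))
\end{equation}
samples, under a further lower bound on $m$. Here $\kappa$ is the condition number and $\mu$ measures incoherence. The matrix has only $r(n+q-r)$ parameters, and \cite{vaswani} asks whether a stage-wise algorithm can reduce the dependence on $\kappa$.

Behind this is a more basic question: does an efficient algorithm need more samples than are needed for the solution to be unique? We show that, to leading order, it does not. This holds matrix by matrix, for noiseless Gaussian measurements, whenever the number of samples per column needed for uniqueness is small compared with $n$ and large compared with a polylogarithmic term.

\section{Problem statement, notation, and algorithm}
\subsection{Problem statement, threshold, and notation}
Fix $\Xs=[\xs_1,\dots,\xs_q]\in\R^{n\times q}$ of rank $r$, with $1\le r<n$. We are given $A_k$ and
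\[
y_k=A_k\xs_k,\qquad k\in[q],
\]
where the $A_k\in\R^{m\times n}$ have independent standard Gaussian entries. A zero column is recognized from $y_k=0$, so we assume there is none. Put $\bar x_k=\xs_k/\|\xs_k\|$.

\begin{definition}\label{strength}
For $\gamma\ge0$, let
\[
s_\gamma=\min_{\cW}\frac{|\{k:\dist(\bar x_k,\cW)>\gamma\}|}{r-\dim\cW},\qquad m_\gamma=r+\frac{n-r}{s_\gamma},
\]
where $\cW$ ranges over the proper subspaces of the column span of $\Xs$, including $\{0\}$.
\end{definition}

The number $s_0$ is the \emph{strength} of the matroid of the columns \cite{catlin}. By compactness of the set of subspaces, $s_\gamma=s_0$ for all small enough $\gamma$. If every $r$ columns are linearly independent, then $s_0=q/r$ and $qm_0=r(n+q-r)$.

\subsubsection{Notation}
The spectral and Euclidean norms are written $\|\cdot\|$. Singular values are listed in decreasing order and padded with zeros, and $\sigma_0=\infty$. Triangular factors in QR decompositions have positive diagonals. The letters $c,C$ denote positive absolute constants that may change between uses. We write $\log_+t=\max(\log t,0)$ and $\cA(X)=(A_kx_k)_{k\in[q]}$. ``Whp'' means with probability at least $1-(nq)^{-11}$.

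We use the following standard facts \cite{ledoux,vershynin}. An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean, or its median, by $Lt$ with probability at most $e^{-t^2/2}$. The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$.

\subsection{The stage-wise algorithm}
Algorithm \ref{alg} alternates two operations. The first turns a guess for a column into a noisy observation of the whole column; a better guess gives less noise. The second denoises these observations jointly, which gives better guesses.

The algorithm is given $r$, $\delta\in(0,1)$ and $\gamma\in(0,1/2]$. It uses
\begin{gather*}
\zeta=c\delta,\quad \theta=\gamma/(nq)^2,\quad J_0=\lceil C\zeta^{-2}\log(nq)\rceil,\\
J=10J_0,\quad \eps_i=\theta^{2J-i},\quad T=\lceil C\zeta^{-2}J^2\log(1/\theta)\rceil,\\
\ell=\lceil C\zeta^{-2}T\rceil,\quad M=m-\ell .
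\end{gather*}
Let $A_k'$ consist of the first $M$ rows of $A_k$, and $A_k''$ of the last $\ell$.

\subsubsection{Column update}
Each column keeps a list of guesses $u_1=0,u_2,\dots,u_t$. The call $\mathrm{Update}(k,u)$ appends $u$ to the list of column $k$. Let
\[
E=[\xs_k-u_1,\dots,\xs_k-u_t].
\]
Although $E$ is unknown, $A_kE$ can be computed from $y_k$. Let $W$ be the orthonormal QR factor of $A_k'E$, and let $R$ be the triangular QR factor of $A_k''E/\sqrt\ell$. With $\mathbf 1$ the all-ones vector, the call sets
\begin{equation}\label{update}
\begin{aligned}
\rho_k&=1/\|R^{-\top}\mathbf 1\|,\qquad \alpha_k=\rho_kR^{-\top}\mathbf 1,\\
\hat x_k&=\rho_k[u_1,\dots,u_t]R^{-1}\alpha_k,\\
z_k&=\hat x_k+\rho_kA_k'^\top W\alpha_k/\sqrt M .
\end{aligned}
\end{equation}
Here $\hat x_k$ is the current estimate, $\rho_k$ estimates its error, and $z_k$ is the noisy observation.

\subsubsection{Denoising}
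Fix a nondecreasing $C^1$ piecewise cubic function $\chi$ that is $0$ on $(-\infty,15/8]$ and $1$ on $[2,\infty)$. For dimensions $n_1,n_2$, let $p=n_1n_2/(n_1+n_2)^2$ and
\[
\phi_p(y)=\chi(y^2-p)\,(y-1/y),\qquad\phi_p(0)=0 .
\]
The map $\eta_{n_1,n_2}$ replaces each singular value $y$ of its argument by $\sqrt{n_1+n_2}\,\phi_p(y/\sqrt{n_1+n_2})$. For an orthogonal projector $P$ of rank $j$ and $Z\in\R^{n\times n_2}$, define
\[
\cD_P(Z)=PZ+\eta_{n-j,n_2}((I-P)Z).
\]

\subsubsection{Final iterations}
Divide $y_k$ and $\hat x_k$ by $\|\hat x_k\|$. Let $\hat U$ contain the top $r$ left singular vectors of the rescaled matrix $\hat X$, and let $\hat U_\perp$ complete it to an orthonormal basis. For $\xi=(\Delta,B)$ put $X(\xi)=(\hat U+\hat U_\perp\Delta)B$. Run Gauss--Newton on $\cA(X(\xi))=y$, starting from $\xi_0=(0,\hat U^\top\hat X)$, and undo the rescaling.

\begin{algorithm}[t]
\caption{Stage-wise denoising for LRCS. It aborts if some column is to receive more than $T$ guesses.}\label{alg}
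\begin{algorithmic}[1]
\State For all $k$: call $\mathrm{Update}(k,0)$ and set $\rho_k^0\gets\rho_k$
\State $\cU\gets[q]$ \Comment{unfinished columns}
\For{$i=1$ to $J$}
\State $\hat F\gets[\hat x_k/\|\hat x_k\|]_{k\notin\cU}$
\State $j\gets\max\{j\le r:\sigma_j(\hat F)-\sigma_{j+1}(\hat F)\ge\gamma/(2r)\}$
\State $\hat P\gets$ projector on the top $j$ left singular vectors of $\hat F$
\State $\cS\gets\{k\in\cU:\rho_k>\eps_i\rho_k^0\}$
\While{$|\cS|>(1-\zeta)|\cU|$} \Comment{one round}
\State $Z\gets[\sqrt M z_k/\rho_k]_{k\in\cS}$, \ $[\hat z_k]_{k\in\cS}\gets\cD_{\hat P}(Z)$
\For{$k\in\cS$}
\State Draw $\omega$ uniformly from the unit ball of $\R^n$
\State $\mathrm{Update}(k,\ \rho_k\hat z_k/\sqrt M+\zeta\rho_k\omega)$
\EndFor
\State $\cS\gets\{k\in\cS:\rho_k>\eps_i\rho_k^0\}$
\EndWhile
\State $\cU\gets\cS$
\EndFor
\State Run the final iterations
\end{algorithmic}
\end{algorithm}

\section{New Guarantee}
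\begin{theorem}\label{main}
For every $\delta\in(0,1)$ there is $c_\delta>0$ such that the following holds. Fix any $\Xs$ and $\gamma\in(0,1/2]$ with $m_\gamma\le c_\delta n$. If $m<n$ and
\begin{equation}\label{cond}
m\ge(1+\delta)m_\gamma+C\delta^{-8}\log^3(nq)\log(nq/\gamma),
\end{equation}
then, with probability at least $1-(nq)^{-10}$, the output of Algorithm \ref{alg} after $t$ final iterations satisfies
\[
\|x_k-\xs_k\|\le2^{-2^t}\|\xs_k\|\quad\text{for all }k\in[q]\text{ and all }t\ge0 .
\]
Accuracy $\eps$ takes $\mathrm{poly}(n,q)\log\log(4/\eps)$ real arithmetic operations and matrix factorizations (QR and SVD).
\end{theorem}

If $m\ge n$, each column is found by solving its own linear system. The next result shows that the leading term in \eqref{cond} cannot be reduced below $m_0$.

\begin{theorem}\label{lower}
Fix any $\Xs$. If $m<m_0$, then almost surely every neighborhood of $\Xs$ contains infinitely many rank-$r$ matrices with the same measurements.
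\end{theorem}

\begin{corollary}\label{cor}
Let $\Xs=\Us\Sigma[v_1,\dots,v_q]$ be a reduced SVD, with condition number $\kappa$ and $\|v_k\|^2\le\mu_0^2r/q$ for all $k$. If $r(\mu_0^2n+q)\le c_\delta nq$, $m<n$, and
\[
mq\ge(1+\delta)\,r(\mu_0^2n+q)+C\delta^{-8}q\log^3(nq)\log(nq\kappa),
\]
then the conclusion of Theorem \ref{main} holds with $\gamma=1/(n\kappa)$.
\end{corollary}

\begin{proof}
Sections \ref{sec:col}, \ref{sec:stage} and \ref{sec:final} analyze the three parts of the algorithm. Appendix \ref{app:main} combines them to obtain Theorem \ref{main} and Corollary \ref{cor}. Theorem \ref{lower} is proved in Appendix \ref{app:lower}.
\end{proof}

\subsection{Discussion}
In the first three paragraphs below, we consider sequences of problems in which the leading term of the bound on $m$ is $o(n)$ and the additive term is negligible compared with it. We may then let $\delta\to0$ slowly.

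\emph{No computational gap.} Choose $\gamma$ with $s_\gamma=s_0$. Then $(1+o(1))m_0$ samples per column suffice for efficient recovery, while fewer than $m_0$ do not determine the matrix.

\emph{The parameter count.} Rescaling columns does not change $s_\gamma$, so Corollary \ref{cor} can be applied after any rescaling. For example, let $\Xs=QBD$, where $Q$ is any $n\times r$ matrix of rank $r$, $B$ is standard Gaussian, $D$ is any invertible diagonal matrix, and $r=o(q)$. After its columns are normalized, $B$ has all singular values $(1+o(1))\sqrt{q/r}$ with probability tending to one. Hence $\mu_0=1+o(1)$, and $(1+o(1))r(n+q-r)$ samples suffice. The condition number of $Q$ enters only the additive term, through its logarithm, and $D$ does not enter at all.

\emph{Dependence on $\kappa$.} The assumption in \cite{vaswani} is $\|\xs_k\|^2\le\mu^2r\sigma_1(\Xs)^2/q$. It allows $\mu_0=\mu\kappa$, so \eqref{old} improves to
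\[
mq\ge(1+o(1))\,r(\mu^2\kappa^2n+q).
\]
For $r\ge2$ and $\mu\ge1$ this is sharp, including the constant, whenever $q'=q/(\mu^2\kappa^2r)$ is an integer. To see this, let $q-q'$ columns form an equal-norm tight frame of an $(r-1)$-dimensional subspace, with singular values $1$. Let the other $q'$ columns be equal, orthogonal to that subspace, and of squared norm $1/(\kappa^2q')$. The assumption holds and $s_0\le q'$, so Theorem \ref{lower} applies. In this regime, this answers the question in \cite{vaswani}: a factor $\kappa^2$ is necessary under that assumption, whereas under the assumption of Corollary \ref{cor} an additive logarithmic dependence suffices.

\emph{Other guarantees.} LRCS has also been solved by convex programming \cite{srinivasa} and by other alternating methods \cite{thekumparampil,collins}. Recent work studies optimal error rates for its noisy multi-task version \cite{ding,cai}. All the guarantees that we know of lose at least a constant factor relative to the parameter count. Combinatorial identifiability conditions for missing entries are studied in \cite{pimentel}.

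\emph{Origin of the ideas.} The principle that a denoising risk determines a sensing threshold comes from approximate message passing \cite{djm,bmn}. Romanov and Gavish \cite{romanov} used it with singular value shrinkage for dense matrix sensing, and observed nearly optimal thresholds. Our shrinker is a truncated version of that of Efron and Morris \cite{efron}, and its rank-one analysis follows \cite{gavish}. Section \ref{sec:col} uses Gaussian conditioning \cite{bolthausen,bayati}, with the Gaussian vectors completed as in \cite{liwei}. Recovering part of a matrix before the rest appears in \cite{kelner}. The new ingredients are the update \eqref{update}, whose Gaussian approximation error does not compound over iterations, and the stages, which replace the parameter count by $m_\gamma$.

\emph{Limitations.} The bound is not sharp when $m_\gamma$ is smaller than the additive term, for example when $r$ is constant and $q=n$. The constant $c_\delta$ is not explicit. We do not analyze measurement noise or rounding errors. A round exchanges order $n$ numbers per column, so it needs more communication than an AltGDmin iteration.

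\section{New proof: column update}\label{sec:col}
\subsection{Preliminaries}
Assume the hypotheses of Theorem \ref{main}. They imply
\begin{equation}\label{standing}
\begin{gathered}
M\ge(1+\delta)m_\gamma,\qquad n>M\ge C\zeta^{-2}T\log(nq),\\
r\le c_\delta n,\qquad s_\gamma\ge1/(2c_\delta).
\end{gathered}
\end{equation}
For the analysis, once the stages end or abort, we give each column independent Gaussian guesses until it has exactly $T$. Every guess after the first has a conditional density, and $T<n$. Thus each $E$ has full column rank almost surely.

\subsection{Gaussian conditioning}
Fix a column and drop the index $k$. Let $E=DR_0$ be the QR decomposition. Write $D_t=[d_1,\dots,d_t]$ and $W_t=[w_1,\dots,w_t]$ for the values of $D$ and $W$ after $t$ guesses. A new guess only appends a column to each.

Consider an observer who knows $\Xs$ and the random numbers drawn so far. At the $t$-th update of a column, the observer is shown $A''d_t$, then $A'd_t$, then $A'^\top w_t$. This determines everything that the stages compute, and each of $d_t,w_t$ is known before it is used. Conditioning a Gaussian matrix on such linear observations leaves its unobserved part standard Gaussian. By induction, just before the $t$-th update, the unobserved parts of $A'$ and $A''$ are distributed as
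\begin{gather*}
(I-W_{t-1}W_{t-1}^\top)\,\tilde A'\,(I-D_{t-1}D_{t-1}^\top),\\
\tilde A''\,(I-D_{t-1}D_{t-1}^\top).
\end{gather*}
Here $\tilde A',\tilde A''$ are standard Gaussian and independent of each other, of the past, and across columns.

In particular, $A''D_T$ is an $\ell\times T$ standard Gaussian matrix. Let $K$ be the triangular QR factor of $A''D_T/\sqrt\ell$. Then $\sqrt\ell K$ has independent standard Gaussian entries above the diagonal, and its $t$-th diagonal entry is a chi variable with $\ell-t+1$ degrees of freedom. By Jensen's inequality, a $T\times T$ triangular Gaussian matrix has expected norm at most $2\sqrt T$. Since $T\ge\log(nq)$, whp $\|K-I\|\le C\sqrt{T/\ell}$ for all columns. Hence
\begin{equation}\label{K}
\|K-I\|\le\zeta/2,\qquad\|K^{-1}-I\|\le\zeta/2 .
\end{equation}

Next consider $A'$. The vector $(I-W_{t-1}W_{t-1}^\top)A'd_t$ equals $a_tw_t$, where $a_t$ is a chi variable with $M-t+1$ degrees of freedom. Thus $d_t^\top A'^\top w_t=a_t$. For $t'<t$ we have $d_{t'}^\top A'^\top w_t=0$, because $A'd_{t'}$ lies in the span of $W_{t-1}$. The component of $A'^\top w_t$ orthogonal to $D_t$ is conditionally standard Gaussian on that subspace. Let the observer draw a fresh standard Gaussian $\psi_t\in\R^t$, and put
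\[
g_t=(I-D_tD_t^\top)A'^\top w_t+D_t\psi_t .
\]
Given the past of all columns, $g_t$ is standard Gaussian in $\R^n$.

The $qT$ vectors $g_{k,t}$ are jointly independent, although they are revealed in an adaptive order. Indeed, the next index $(k,t)$ is always determined by the past. For fixed vectors $f_{k,t}$, the running product of the factors $\exp(\mathrm i f_{k,t}^\top g_{k,t}+\|f_{k,t}\|^2/2)$ is therefore a martingale. Each index occurs exactly once, which gives the joint characteristic function.

With $G=[g_1,\dots,g_T]$, we have shown that
\begin{equation}\label{AW}
A'^\top W_T=\sqrt M D_T+G+D_T\Gamma ,
\end{equation}
where $\Gamma$ is $\mathrm{diag}(a_t-\sqrt M)$ minus the upper triangular matrix with columns $\psi_t$. Whp, for all columns, $\|\Gamma\|\le C\sqrt T\le\zeta\sqrt M/2$ and $\|G\|\le3\sqrt n$. By triangularity, \eqref{K}, \eqref{AW} and these bounds hold after every update, with leading submatrices.

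\subsection{The update as a noisy observation}
We have $R=KR_0$. The coefficients $\rho R^{-1}\alpha$ in \eqref{update} sum to one, so
\[
\xs-\hat x=\rho ER^{-1}\alpha=\rho DK^{-1}\alpha .
\]
Combining this with \eqref{AW},
\[
\sqrt M(z-\xs)/\rho=G\alpha+D\big(\sqrt M(I-K^{-1})+\Gamma\big)\alpha .
\]
Finally, let $\tau$ be the distance from $\xs$ to the affine hull of the guesses. Then $\tau=\min\|R_0v\|$ and $\rho=\min\|KR_0v\|$, both over $\mathbf 1^\top v=1$. Pad $\alpha$ with zeros to a unit vector in $\R^T$. Using \eqref{K}, we obtain the following.

\begin{theorem}\label{column}
There are independent $n\times T$ standard Gaussian matrices $G_1,\dots,G_q$ such that, whp, $\|G_k\|\le3\sqrt n$ for all $k$ and, after every update,
\begin{enumerate}
\item $\|\sqrt M(z_k-\xs_k)/\rho_k-G_k\alpha_k\|\le\zeta\sqrt M$;
\item $\rho_k/(1+\zeta)\le\tau_k\le\|\hat x_k-\xs_k\|\le(1+\zeta)\rho_k$.
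\end{enumerate}
The distance $\tau_k$ starts at $\|\xs_k\|$ and never increases.
\end{theorem}

\section{New proof: the stages}\label{sec:stage}
\subsection{A uniform bound on the denoising error}
The following lemma is proved in Appendix \ref{app:denoise}.

\begin{lemma}\label{denoise}
The map $\eta_{n_1,n_2}$ is $C$-Lipschitz in Frobenius norm. For every $\zeta>0$ there is $c'_\zeta>0$ with the following property. Let $n_1\ge1/c'_\zeta$, let $X\in\R^{n_1\times n_2}$ have rank at most $r'\le c'_\zeta\min(n_1,n_2)$, and let $N$ be standard Gaussian. Then, with probability at least $1/2$,
\[
\|\eta_{n_1,n_2}(X+N)-X\|_F\le(1+\zeta)\sqrt{r'(n_1+n_2)} .
\]
\end{lemma}

The sets, scalings and vectors $\alpha_k$ in the algorithm depend on the noise. We therefore need a bound that holds for all of them at once.

For nonempty $\cU\subseteq[q]$, put $F=[\bar x_k]_{k\notin\cU}$. Call $(\cU,\cS,j)$ \emph{admissible} if $\cS\subseteq\cU$, $0\le j\le r$, and
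\[
|\cS|>(1-\zeta)|\cU|,\quad\sigma_j(F)>\sigma_{j+1}(F),\quad|\cU|\ge s_\gamma(r-j).
\]
Let $P$ project on the top $j$ left singular vectors of $F$. It is nonrandom, and its range lies in the column span of $\Xs$.

Fix an admissible triple, numbers $\lambda_k\in[0,2/\eps_1]$, and unit vectors $\alpha_k\in\R^T$. Put
\[
X=[\sqrt M\lambda_k\bar x_k]_{k\in\cS},\qquad N=[G_k\alpha_k]_{k\in\cS}.
\]
Then $N$ is standard Gaussian. The error $\cD_P(X+N)-X$ is the sum of two orthogonal parts. One is $PN$, whose mean Frobenius norm is at most $\sqrt{j|\cS|}$. The other is the error in denoising an $(n-j)\times|\cS|$ matrix of rank at most $r-j$. Lemma \ref{denoise} applies to it by \eqref{standing}, if $c_\delta$ is small enough. By Gaussian concentration, the error has Frobenius norm at most
\[
(1+\zeta)\sqrt{r|\cS|+(r-j)n}+C\zeta\sqrt{M|\cS|},
\]
except with probability $2\exp(-\zeta^2M|\cU|/4)$. Admissibility and $r\le c_\delta n$ give
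\[
r|\cS|+(r-j)n\le|\cS|\Big(r+\frac{n}{(1-\zeta)s_\gamma}\Big)\le(1+C\zeta)m_\gamma|\cS| .
\]

Now restrict each $\lambda_k$ to multiples of $\zeta$, and each $\alpha_k$ to a $1/\sqrt n$-net of the unit sphere. The number of choices with $|\cU|=u$ is at most
\[
(r+1)(2q)^u\big(3/(\zeta\eps_1)\big)^u(3\sqrt n)^{Tu}\le e^{CuT\log(nq)} .
\]
By \eqref{standing}, we can take a union bound over these choices and over $u\ge1$. When $\|G_k\|\le3\sqrt n$, rounding arbitrary $\lambda_k,\alpha_k$ moves each column of $X$ and of $N$ by at most $\zeta\sqrt M$. Since $\cD_P$ is $C$-Lipschitz and $M\ge(1+\delta)m_\gamma$, this proves the next lemma.

\begin{lemma}\label{uniform}
Whp, for all admissible triples, all $\lambda_k\in[0,2/\eps_1]$ and all unit vectors $\alpha_k$,
\[
\|\cD_P(X+N)-X\|_F\le\big((1+\delta)^{-1/2}+C\zeta\big)\sqrt{M|\cS|}.
\]
\end{lemma}

\subsection{The subspace of the finished columns}
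For the rest of this section, assume the events of Theorem \ref{column} and Lemma \ref{uniform}. Consider stage $i$.

A column outside $\cU$ was finished in an earlier stage and has not been updated since. Therefore
\begin{equation}\label{finished}
\|\hat x_k-\xs_k\|\le(1+\zeta)^2\eps_{i-1}\|\xs_k\|\le2\eps_{i-1}\|\xs_k\| .
\end{equation}
It follows that $\|\hat F-F\|\le e:=4\sqrt q\,\theta\eps_i\le\gamma/(8r)$. By the choice of $j$ and Weyl's inequality, $\sigma_j(F)-\sigma_{j+1}(F)\ge\gamma/(4r)$. Wedin's theorem \cite{wedin} bounds the change in a singular projector by a constant times the perturbation divided by the gap. Hence
\begin{equation}\label{proj}
\|\hat P-P\|\le Cre/\gamma\le C\eps_i/n .
\end{equation}
The gaps of $\hat F$ with indices $j+1,\dots,r$ are smaller than $\gamma/(2r)$, and $\sigma_{r+1}(\hat F)\le e$. Thus $\sigma_{j+1}(F)\le\gamma/2+2e\le\gamma$. So every finished $\bar x_k$ is within $\gamma$ of the range of $P$, and Definition \ref{strength} gives $|\cU|\ge s_\gamma(r-j)$. Consequently, $(\cU,\cS,j)$ is admissible in every round.

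\subsection{Progress in one round}
For $k\in\cS$ take $\lambda_k=\|\xs_k\|/\rho_k\le2/\eps_i$. Theorem \ref{column} gives
\[
\|Z-X-N\|_F\le\zeta\sqrt{M|\cS|},\qquad\|Z\|_F\le C\sqrt{n|\cS|}/\eps_i .
\]
By \eqref{proj},
\[
\|\cD_{\hat P}(Z)-\cD_P(Z)\|_F\le C\|\hat P-P\|\|Z\|_F\le\zeta\sqrt{M|\cS|}.
\]
So the bound of Lemma \ref{uniform} holds for $\|\cD_{\hat P}(Z)-X\|_F$, with a larger $C$.

Let $u_k^+$ be the new guess and $\tau_k^+$ the new distance. Then $\tau_k^+\le\|u_k^+-\xs_k\|$ and $\rho_k\le(1+\zeta)\tau_k$. Therefore
\[
\frac1{|\cS|}\sum_{k\in\cS}\Big(\frac{\tau_k^+}{\tau_k}\Big)^2\le\frac1{1+\delta}+C\zeta\le1-\frac\delta4 ,
\]
if the constant in $\zeta=c\delta$ is small enough. By Markov's inequality, $\tau_k^2$ is multiplied by at most $1-\delta/8$ for at least $\delta|\cS|/8\ge\delta|\cU|/16$ columns.

A column in $\cS$ has $\eps_1\|\xs_k\|/2\le\tau_k\le\|\xs_k\|$. It can thus undergo at most $C\delta^{-1}\log(1/\eps_1)$ such reductions. Hence a stage has at most $C\delta^{-2}\log(1/\eps_1)$ rounds, and all the stages together have fewer than $T$. Each stage multiplies $|\cU|$ by at most $1-\zeta$, and $(1-\zeta)^Jq<1$. So every column is eventually finished. Arguing as in \eqref{finished}, we reach the following conclusion.

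\begin{theorem}\label{stages}
On the events of Theorem \ref{column} and Lemma \ref{uniform}, the algorithm does not abort, and the stages end with $\|\hat x_k-\xs_k\|\le2\theta^J\|\xs_k\|$ for all $k$.
\end{theorem}

\section{New proof: final iterations}\label{sec:final}
\subsection{Injectivity on the tangent space}
Let $\Us$ be an orthonormal basis of the column span of $\Xs$, and put $b_k=\Us{}^\top\bar x_k$. A tangent vector to the rank-$r$ matrices at $[\bar x_1,\dots,\bar x_q]$ is a matrix $H$ with columns
\[
h_k=\Us_\perp\Delta b_k+\Us\beta_k .
\]
Let $\nu=m-r$. Let $Q_k$ be an orthonormal basis of the complement of the range of $A_k\Us$, and put $\Phi_k=Q_k^\top A_k\Us_\perp$. The $\Phi_k$ are independent $\nu\times(n-r)$ standard Gaussian matrices, and $\|A_kh_k\|\ge\|\Phi_k\Delta b_k\|$.

Whp, $\|A_k\|\le3\sqrt n$ and $\sigma_r(A_k\Us)\ge1$ for all $k$. Also, \eqref{standing} gives $\nu s_\gamma\ge(1+\zeta)^2n$. We show that, whp,
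\begin{equation}\label{inj}
\max_k\|\Phi_k\Delta b_k\|\ge\theta^{2J_0}\|\Delta\|\quad\text{for all }\Delta .
\end{equation}

\subsubsection{A union bound}
For each integer $t\ge1$, fix $1/t$-nets of the unit spheres of $\R^{n-r}$ and $\R^r$, of sizes at most $(3t)^{n-r}$ and $(3t)^r$. Consider nonempty finite sums $\Delta'=\sum_it_if_i{f_i'}^\top$, where $f_i,f_i'$ lie in the $1/t_i$-nets. Put $L=10r\sqrt n$. Call such a sum \emph{heavy} if
\[
\nu\sum_k\log_+(\|\Delta'b_k\|/L)\ge(1+\zeta)n\sum_i\log(3t_i).
\]
A standard Gaussian vector in $\R^\nu$ has norm at most $a$ with probability at most $a^\nu$. So a heavy sum has $\max_k\|\Phi_k\Delta'b_k\|\le L$ with probability at most $\prod_i(3t_i)^{-(1+\zeta)n}$. The total over all heavy sums is at most
\[
\sum_{d\ge1}\Big(\sum_{t\ge1}(3t)^{-\zeta n}\Big)^d\le2^{-\zeta n}.
\]
Thus, whp, every heavy sum has $\max_k\|\Phi_k\Delta'b_k\|>L$.

\subsubsection{Choosing a scale}
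Suppose $\|\Delta\|=1$ and \eqref{inj} fails. Let
\[
\varphi(u)=\sum_{i\le r}\log_+(e^u\sigma_i(\Delta)),\qquad w=\log(2L/\gamma).
\]
Then $w\le\log(1/\theta)$, and $u\le\varphi(u)\le ru$ for $u\ge0$. Since $(1+\zeta)^{J_0}>r(2J_0+1)$, some $u\in\{2w,4w,\dots,2J_0w\}$ satisfies
\begin{equation}\label{scale}
\varphi(u+w)\le(1+\zeta)\varphi(u-w).
\end{equation}
In the SVD of $e^u\Delta$, discard the singular values below $1$. Round the others up to integers $t_i$, and round their singular vectors to the $1/t_i$-nets. This gives a sum $\Delta'$ with
\[
\|\Delta'-e^u\Delta\|\le3r,\qquad\sum_i\log(3t_i)\le\varphi(u+w).
\]
In particular, $\max_k\|\Phi_k\Delta'b_k\|\le1+9r\sqrt n\le L$.

For $a>0$, apply Definition \ref{strength} to the subspace spanned by the right singular vectors of $\Delta$ with singular values at most $a$. This gives
\[
|\{k:\|\Delta b_k\|>\gamma a\}|\ge s_\gamma|\{i:\sigma_i(\Delta)>a\}| .
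\]
Integrating against $da/a$ over $a\ge e^{w-u}$ gives the second inequality in
\[
\sum_k\log_+\frac{\|\Delta'b_k\|}{L}\ge\sum_k\log_+\frac{e^u\|\Delta b_k\|}{2L}\ge s_\gamma\varphi(u-w).
\]
The first follows from $3r\le L$. By \eqref{scale} and $\nu s_\gamma\ge(1+\zeta)^2n$, the sum $\Delta'$ is heavy. This contradiction proves \eqref{inj}. Since $\|\beta_k\|\le\|A_kh_k\|+3\sqrt n\|\Delta\|$, we have the following.

\begin{lemma}\label{tangent}
Whp, $\max_k\|A_k\|\le3\sqrt n$ and $\|\cA(H)\|\ge\theta^{2J_0+1}\|H\|_F$ for all tangent vectors $H$.
\end{lemma}

\subsection{Gauss--Newton step}
Assume the conclusions of Theorem \ref{stages} and Lemma \ref{tangent}. Let $X$ be $\Xs$ with column $k$ divided by $\|\hat x_k\|$. Its column norms lie in $[1/2,2]$, and $\|\hat X-X\|_F\le\theta^{J-1}$. Since $s_\gamma>0$, every hyperplane of the column span is at distance more than $\gamma$ from some $\bar x_k$. Thus $\sigma_r(X)\ge\gamma/2$.

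Put $B^\circ=\hat U^\top X$ and $\Delta^\circ=\hat U_\perp^\top X(B^\circ)^\dagger$. We have $\|\hat U_\perp^\top X\|_F\le2\theta^{J-1}$, so $\sigma_r(B^\circ)\ge\gamma/4$. Hence $\xi^\circ=(\Delta^\circ,B^\circ)$ satisfies $X(\xi^\circ)=X$ and $\|\xi_0-\xi^\circ\|_F\le\theta^{J-2}$.

The derivative of $X(\xi)$ at $\xi^\circ$ maps $(\dot\Delta,\dot B)$ to
\[
H=\hat U_\perp\dot\Delta B^\circ+(\hat U+\hat U_\perp\Delta^\circ)\dot B .
\]
This is a tangent vector with its columns rescaled by factors in $[1/2,2]$. Moreover $\dot B=\hat U^\top H$ and $\dot\Delta B^\circ=\hat U_\perp^\top H-\Delta^\circ\dot B$, so $\|(\dot\Delta,\dot B)\|_F\le C\|H\|_F/\gamma$. By Lemma \ref{tangent}, the Jacobian of $\cA(X(\xi))$ at $\xi^\circ$ has smallest singular value at least $2\theta^{3J_0}$.

This Jacobian is $6\sqrt n$-Lipschitz in $\xi$. Its smallest singular value is therefore at least $\theta^{3J_0}$ within distance $\theta^{J-2}$ of $\xi^\circ$. In that ball, Taylor's formula shows that a Gauss--Newton step satisfies
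\[
\|\xi_{t+1}-\xi^\circ\|_F\le3\sqrt n\,\theta^{-3J_0}\|\xi_t-\xi^\circ\|_F^2\le\theta^{-4J_0}\|\xi_t-\xi^\circ\|_F^2 .
\]
Since $J=10J_0$, induction gives $\|\xi_t-\xi^\circ\|_F\le\theta^{4J_0+2^t}$. The map $X(\xi)$ is $C\sqrt q$-Lipschitz on the ball. This proves the following.

\begin{theorem}\label{final}
Under the conclusions of Theorem \ref{stages} and Lemma \ref{tangent}, after $t$ final iterations every column has relative error at most $2^{-2^t}$.
\end{theorem}

\appendices
\section{Proofs of Theorem \ref{main} and Corollary \ref{cor}}\label{app:main}
The events of Theorem \ref{column} and Lemmas \ref{uniform} and \ref{tangent} hold together with probability at least $1-(nq)^{-10}$. Theorems \ref{stages} and \ref{final} then give the error bound. There are $J<n$ stages and fewer than $T<n$ rounds. Each uses matrix products, at most $2q$ QR decompositions, and one SVD. Each final iteration is a least squares problem with $mq$ equations and $r(n+q-r)$ unknowns. This proves Theorem \ref{main}.

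For the corollary, let $\cW$ have codimension $d\ge1$ in the column span, and put $\cW'=\Sigma^{-1}\Us{}^\top\cW$. Since $\sum_kv_kv_k^\top=I$, we have $\sum_k\dist^2(v_k,\cW')=d$. If $\dist(\bar x_k,\cW)\le\gamma$, then $\dist(v_k,\cW')\le\gamma\kappa\|v_k\|$. Such columns contribute at most $r/n^2$ to the sum, and each other column contributes at most $\mu_0^2r/q$. Hence $s_\gamma\ge(1-r/n)q/(\mu_0^2r)$, and so $qm_\gamma\le r(\mu_0^2n+q)$.

\section{Proof of Theorem \ref{lower}}\label{app:lower}
If $m<r$, move one column slightly within the column span, along the kernel of its measurement matrix. So assume $\nu=m-r\ge0$, and define $b_k,\Phi_k$ as in Section \ref{sec:final}. The hypothesis says $\nu s_0<n-r$.

Let $\cW$ attain the minimum defining $s_0$. Let $d$ be its codimension in the column span, and let $\mathcal K$ index the $s_0d$ columns outside it. Keep the other columns fixed. For $k\in\mathcal K$, consider
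\[
x_k=(\Us+\Us_\perp\Delta)\beta_k,\qquad\Delta=0\text{ on }\Us{}^\top\cW .
\]
Near $\Xs$, this parametrizes rank-$r$ matrices injectively. The equations $A_kx_k=y_k$ impose $m|\mathcal K|$ conditions on $d(n-r)+r|\mathcal K|>m|\mathcal K|$ parameters. By the implicit function theorem, it suffices to show that their derivative at $\Xs$ is onto. After eliminating the $\beta_k$, this means that $\Delta\mapsto(\Phi_k\Delta b_k)_{k\in\mathcal K}$ is onto.

Suppose the columns indexed by $\mathcal I\subseteq\mathcal K$ span a space of dimension $d'$ modulo $\cW$. At least $s_0(d-d')$ columns lie outside the sum of their span and $\cW$. Hence $|\mathcal I|\le s_0d'$, and $\nu|\mathcal I|\le(n-r)d'$.

The Rado--Horn theorem \cite{horn} states that a finite family of vectors splits into $N$ linearly independent classes if every subfamily has at most $N$ times as many members as the dimension of its span. So the family with $\nu$ copies of each $b_k$, $k\in\mathcal K$, splits into $n-r$ classes that are independent modulo $\Us{}^\top\cW$.

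If the $a$-th copy of $b_k$ is in class $i$, set row $a$ of $\Phi_k$ equal to the $i$-th coordinate vector. For these $\Phi_k$ the map is onto. Thus one of its maximal minors is a nonzero polynomial in the entries of the $\Phi_k$, and it is nonzero almost surely.

\section{Proof of Lemma \ref{denoise}}\label{app:denoise}
Let $S,S'$ be symmetric, with eigenpairs $(\lambda_a,v_a)$ and $(\lambda_b',v_b')$. Then
\begin{equation}\label{hs}
\|f(S)-f(S')\|_F^2=\sum_{a,b}|f(\lambda_a)-f(\lambda_b')|^2(v_a^\top v_b')^2 .
\end{equation}
Write $\widetilde Y=\left[\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right]$. Applying an odd function to $\widetilde Y$ applies it to the singular values of $Y$. Since $\phi_p$ is odd and $C$-Lipschitz, \eqref{hs} proves the first claim.

For the second claim, divide $X$ and $N$ by $\sqrt{n_1+n_2}$. We may assume that $X$ has rank exactly $r'$. If the claim were false, it would fail along a sequence with
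\[
n_1\to\infty,\quad\frac{r'}{\min(n_1,n_2)}\to0,\quad\frac{n_2}{n_1+n_2}\to b\in[0,1].
\]
We show that along any such sequence the bound holds with probability tending to one.

Since $p\le1/4$, we have $\|N\|^2\le1+2\sqrt p+o_P(1)\le p+7/4+o_P(1)$. So we may assume $\phi_p(\widetilde N)=0$ and $\|N\|^2\le3$. This settles $r'=0$. For $r'\ge1$, define the seminorm
\[
\cL(f)=\|f(\widetilde N+\widetilde X)-f(\widetilde N)\|_F/\sqrt{2r'} .
\]
With $h_p(y)=y-\phi_p(y)$, the normalized denoising error equals $\sqrt{r'}\,\cL(h_p)$. We must show $\cL(h_p)\le1+\zeta$.

\subsection{Rank one}
\begin{fact}[\cite{bgn}]
Let $X=\sigma uv^\top$, with unit vectors $u,v$ and fixed $\sigma>0$. Let $0<b<1$ and $p=b(1-b)$. If $\sigma^4\le p$, then $\|X+N\|^2\to1+2\sqrt p$. Otherwise the top singular triple $(\hat y,\hat u,\hat v)$ of $X+N$ satisfies
\[
\hat y^2\to y^2:=\sigma^2+1+\frac p{\sigma^2},\qquad|\hat u^\top X\hat v|\to\frac{\sigma^2-p/\sigma^2}{y}.
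\]
The limits hold in probability.
\end{fact}

The other singular values are at most $\|N\|$, so they are set to zero. In the first case the squared error tends to $\sigma^2\le1/2$.

In the second case, $\hat u^\top X\hat v\ge\hat y-\|N\|$ is positive in the limit. Put $w=p/\sigma^2\le1/2$. Replacing $\hat y$ by a number $a$ gives limiting squared error
\[
\sigma^2+a^2-2a(\sigma^2-w)/y .
\]
At $a=y-1/y=(\sigma^2+w)/y$, this equals
\[
\frac{\sigma^2+3p+3w^2}{\sigma^2+1+w}\le1,
\]
because $3p\le3/4$ and $3w^2-w\le1/4$. If $\sigma\ge1$, then $y^2\ge2+p$, so $\phi_p(y)=y-1/y$. If $\sigma<1$, the squared error is also at most $1$ at $a=0$, hence at $a=\phi_p(y)$ by convexity. In every case,
\begin{equation}\label{rankone}
\cL(h_p)\le1+o_P(1).
\end{equation}

\subsection{Polynomial approximation}
Let $\omega(y)=1-2\mathrm i/(y+\mathrm i)$, which maps $\R\cup\{\infty\}$ onto the unit circle. The matrix $\omega(\widetilde N+\widetilde X)-\omega(\widetilde N)$ has rank at most $2r'$ and norm at most $2$. So $\cL(\omega)\le2$. By \eqref{hs}, $\cL(F\circ\omega)\le2\,\mathrm{Lip}(F)$ for every function $F$ on the circle.

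For large $|y|$ we have $h_p(y)=1/y$. Hence $h_p=F_p\circ\omega$, where $F_p$ is $C^1$ on the circle and depends continuously on $p$ in the $C^1$ norm. Choose a trigonometric polynomial $F$ with $\mathrm{Lip}(F-F_p)\le\zeta/5$ for all $p$ near $b(1-b)$. For these $p$, and for every rank,
\begin{equation}\label{approx}
|\cL(h_p)-\cL(F\circ\omega)|\le2\zeta/5 .
\end{equation}

\subsection{Reduction to rank one}
Let $X=U\Sigma V^\top$, with singular values $\sigma_1,\dots,\sigma_{r'}$. Put $Q=\mathrm{diag}(U,V)$ and $R=(\widetilde N+\mathrm iI)^{-1}$. The Woodbury identity gives
\begin{gather*}
\omega(\widetilde N+\widetilde X)=\omega(\widetilde N)+2\mathrm i\,RQ\Theta Q^\top R,\\
\Theta=(\widetilde\Sigma^{-1}+Q^\top RQ)^{-1}.
\end{gather*}
The imaginary part of $Q^\top RQ$ is $-Q^\top(\widetilde N^2+I)^{-1}Q\preceq-I/4$. Thus $\|\Theta\|\le4$, whatever $\Sigma$ is.

Expand $F$ using this identity and its adjoint. Then $2r'\cL(F\circ\omega)^2$ is a fixed linear combination of traces of products of $2r'\times2r'$ matrices. Each factor is $\Theta$, $\Theta^*$, or $Q^\top f(\widetilde N)Q$, where $f$ belongs to a fixed finite set of bounded continuous functions.

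By the rotation invariance of $N$, we may take $U,V$ to be independent and uniformly distributed. Given $N$, every entry of $Q^\top f(\widetilde N)Q$ then has variance $O(1/\min(n_1,n_2))$. Its conditional mean is diagonal, with entries the normalized traces of the two diagonal blocks of $f(\widetilde N)$. By the Marchenko--Pastur law, these traces tend to limits $f_1(b),f_2(b)$. The limits are continuous on $[0,1]$; at the endpoints the two spectral laws are the point mass at $0$ and the uniform law on $\{-1,1\}$. Since $r'=o(\min(n_1,n_2))$,
\[
\|Q^\top f(\widetilde N)Q-\mathrm{diag}(f_1(b)I,f_2(b)I)\|_F=o_P(\sqrt{r'}).
\]

Replace every such factor by its limit, also inside $\Theta$. The new $\Theta$ still has norm at most $4$, so it differs from the old one by $o_P(\sqrt{r'})$ in Frobenius norm. Each trace therefore changes by $o_P(r')$. After the replacement, all factors split into $2\times2$ blocks, one for each $\sigma_j$. Hence
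\begin{equation}\label{additive}
\cL(F\circ\omega)^2=\frac1{r'}\sum_{j=1}^{r'}\Psi(\sigma_j,b)+o_P(1),
\end{equation}
where the function $\Psi$ depends only on $F$ and is continuous in $b$.

Apply \eqref{additive} with rank one, a fixed $\sigma$, and a limiting ratio $b'\in(0,1)$ near $b$. By \eqref{rankone} and \eqref{approx}, $\Psi(\sigma,b')\le(1+2\zeta/5)^2$. Letting $b'\to b$ gives the same bound for $\Psi(\sigma,b)$, for every $\sigma>0$. For the original sequence, \eqref{additive} and \eqref{approx} now give $\cL(h_p)\le1+4\zeta/5+o_P(1)$, as required.

\end{document}
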